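# ReLU Graph Networks Match Weisfeiler–Leman on Real Features through Select-and-Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with sum aggregation and ReLU activations match the Weisfeiler–Leman (WL) test when node features come from a finite alphabet. For real-valued features the question has remained open, and the evidence has been negative: a ReLU sum is never injective on real multisets, and the known bi-Lipschitz GNNs sort their messages instead. We show that the answer is positive. One sum-aggregation ReLU network of polynomial size matches WL on all connected graphs with at most $N$ nodes and features in $[0,1]^d$, and it is bi-Lipschitz for the tree mover's distance. It uses no identifiers, virtual node or receiver-dependent messages. The construction adapts a select-and-mask recursion introduced to explain self-correction in transformers. We also prove two limits. Recovering even one step of WL takes at least $N/2$ rounds on paths. The maximum over neighbors can be computed exactly, but rational weights that do so on cubic graphs need $2^{\Omega(N)}$ bits.

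## 1 Introduction

> *"The way of Heaven takes from what has too much and supplies what has too little."* (Tao Te Ching, Chapter 77)

Message-passing GNNs distinguish no more graphs than the WL test, and sum aggregation attains this limit for discrete node features (Xu et al., 2019; Morris et al., 2019). Coordinates, measurements and learned embeddings, however, are real-valued. Xu et al. left two questions for later work: what happens with continuous features, and how far apart the network keeps distinct inputs. Morris et al. (2024) restated the second as a request for bi-Lipschitz GNNs.

The answers so far form a trade-off. Sums of analytic functions can be injective but are never bi-Lipschitz, and sums of ReLU networks are not even injective (Amir et al., 2023). Both properties have been obtained together by replacing the sum with sorting (Sverdlov et al., 2025). This leaves the standard architecture undecided: *can a ReLU network that only sums over neighbors match WL on real features?*

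Our starting point comes from the theory of self-correction. Wang et al. (2024) show that a transformer can take a gradient step on a ranking loss by repeating one block $N-1$ times. The block subtracts a soft average from the rewards, detects the top token with a ReLU, and amplifies the result into a mask for the next block. We observe that this recursion uses averages to turn real numbers into discrete labels, and discrete labels are what a sum can count. Two difficulties arise on a graph. The gaps between features can be arbitrarily small, so no fixed amplification produces a mask of size one. Also, anonymous nodes in an unknown graph have no direct access to a global average.

We resolve the first difficulty by storing each mask at the scale of the gap that produced it. We resolve the second with an approximate average whose kernel, after centering, is exact. The result is a network of polynomial size that matches WL and is bi-Lipschitz. As far as we know, it is the first sum-aggregation ReLU network with either property on real features.

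Finally, we examine what the restriction to sums costs. Information that WL obtains in one step may need $N/2$ rounds. Exact max aggregation is possible, but an arithmetic obstruction makes it exponentially expensive. It is impossible with binary or decimal weights, even on a triangle.

## 2 Formulation

In this section, we state the separation problem and introduce the setup for the analysis.

### 2.1 Separation with Real Features

**WL test.** Let $G$ be a simple undirected graph with $n\le N$ nodes and features $x\in[0,1]^{n\times d}$, where $N\ge2$. Define
$$\mathrm{wl}^0(v)=x_v,\qquad \mathrm{wl}^{t+1}(v)=\big(\mathrm{wl}^t(v),\ \{\!\{\mathrm{wl}^t(u):u\sim v\}\!\}\big).$$
Two nodes, possibly in different graphs, are *WL-equivalent* if these values agree for every $t$. Two graphs are WL-equivalent if their multisets of values agree for every $t$.

**Stability.** We abbreviate "continuous and piecewise affine with finitely many pieces" to PL. A *PL WL-distance* is a nonnegative function $D$ on pairs of nodes, or on pairs of graphs, with two properties. It vanishes exactly on WL-equivalent pairs, and it is PL in the features when the two graphs are fixed.

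The tree mover's distance (Chuang and Jegelka, 2022) is an example, taken with depth $2N+1$, $\ell_1$ norms and a constant coordinate appended to the features. Changing the norms affects it only by bounded factors.

### 2.2 Theoretical Setup

**Network model.** A *sum-GNN* with $\ell$ rounds computes
$$h^0_v=\phi_0(x_v),\qquad h^t_v=\phi_t\Big(h^{t-1}_v,\ \sum_{u\sim v}h^{t-1}_u\Big),\quad t=1,\dots,\ell,\tag{1}$$
where each $\phi_t$ is a ReLU multilayer perceptron (MLP). The node output is $h_v=h_v^\ell$, and the graph output is $h_G=\sum_vh_v$. Arithmetic is exact. The *size* of a network is the number of bits needed to write its weights as fractions. By induction on $t$, WL-equivalent inputs always have equal outputs.

**Soft average.** On a connected graph, we use a matrix $W$ in place of attention. It is a fixed polynomial in a weighted Laplacian, constructed in Lemma B.2, and satisfies
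$$W=W^\top,\qquad W\mathbf 1=\mathbf 1,\qquad |W_{uv}-1/n|\le 1/(10N^2).\tag{2}$$

**Bits at a scale.** A *scale* is a positive vector $s\in\mathbb R^n$ with $s_u\le(1+\frac1{4N})s_v$ for all $u,v$. Node $v$ holds a bit $b$ *at scale $s$* if its state contains $s_v$ and $bs_v$. A scale may be arbitrarily small, and different nodes need not hold the same value.

We write $z_+=\max(z,0)$, use $\|\cdot\|_\infty$ for the largest absolute entry, and use $\odot$ for multiplication node by node.

## 3 Main Results

In this section, we show that a sum-GNN can convert real features into a coloring without losing information. All proofs are in Appendix B.

### 3.1 A Simple Case: One Selection Step

We begin with a centered signal and ask for a single mask that separates its largest entry from its negative entries.

**Proposition 3.1.** *Let $G$ be connected, and let $y\in\mathbb R^{n\times d}$ be nonzero with every column summing to zero. Put $\rho_v=\max_k(y_{vk})_+$ and $s=W\rho$. Then $s$ is a scale, and*
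$$s_v\le\|y\|_\infty\le2N^2s_v\quad\text{for all }v.\tag{3}$$
*For $\theta\in[0,1)$, the bit $b_{vk}=\mathbb 1[y_{vk}>\theta s_v]$ equals $1$ at a largest entry of $y$ and $0$ at every negative entry. If $m>0$ and no ratio $y_{vk}/s_v$ lies in $(\theta,\theta+1/m)$, then*
$$\min\{s_v,\ m\,(y_{vk}-\theta s_v)_+\}=b_{vk}s_v.\tag{4}$$

Equation (4) performs the three operations of Wang et al.: subtract an average, rectify, and amplify. Its condition involves only ratios, so it continues to hold as $y$ shrinks to zero.

### 3.2 Extension to the Full WL Test

One mask can leave unequal features inside a class, possibly at a much smaller scale. We therefore center within each class and select again.

**A roadmap with $N-1$ stages.** Let $m$ be the least power of two with $m\ge4N^2d$. A *seed* is a sequence $\theta_1,\dots,\theta_{N-1}$ in $\{0,\frac1m,\dots,\frac{m-1}m\}$. For a coloring $c^j$ of the nodes, define
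$$(\Delta_jy)_v=\sum_{u:\ c^j(u)=c^j(v)}W_{vu}\,(y_v-y_u).\tag{5}$$
Start from $y^0=x$, $s^0=\mathbf 1$ and $c^0\equiv0$. Stage $j=1,\dots,N-1$ has three steps.

1. **Center.** Set $y^j=\Delta_{j-1}y^{j-1}$. If $y^j=0$, stop.
2. **Select.** Apply Proposition 3.1 to $y^j$ and $\theta_j$, obtaining a scale $s^j$ and bits $b_{vk}$.
3. **Mask.** Take the lexicographically first pair $(a,k)$ for which $b_{\cdot k}$ is not constant on color class $a$. Give color $j$ to the nodes of that class with $b_{vk}=1$. This defines $c^j$.

Since $W$ is symmetric, every column of $y^j$ sums to zero on every class of $c^{j-1}$. The class and column of a largest entry therefore also contain a negative entry, so the pair in Step 3 exists.

Let $J\ge0$ be the number of completed stages. Each one adds a nonempty class. Thus the process either stops early or ends with singleton classes, and in both cases
$$\Delta_Jy^J=0.\tag{6}$$
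A seed is *good* for $(G,x)$ if the condition for (4) holds at all completed stages.

For illustration, take a 4-cycle with features $(\xi+\varepsilon,\xi,\xi-\varepsilon,\xi)$ and exact averaging. The neighbor sum at node 2 is independent of $\varepsilon>0$. Stage 1 selects node 1 at scale $\varepsilon/4$, stage 2 selects nodes 2 and 4 at scale $\varepsilon/8$, and then the residual vanishes.

**Theorem 3.2.** *For all $N,d$ there is a **sum-GNN with $O(N^2\log N)$ rounds, dyadic weights and size $\mathrm{poly}(N,d)$** such that, on graphs with at most $N$ nodes and features in $[0,1]^d$:*

*(a) two nodes have the same output if and only if they are WL-equivalent;*

*(b) two connected graphs have the same output if and only if they are WL-equivalent.*

The network is deterministic, and the statement holds for every real input. Since the network is PL, separation also gives stability and exact representation.

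**Corollary 3.3.** *The network of Theorem 3.2 has the following properties.*

*(a) For every PL WL-distance $D$ on nodes, or on connected graphs, there are constants $c,C>0$ such that $cD\le\|h-h'\|_1\le CD$ for all pairs of inputs with outputs $h,h'$.*

*(b) Let $f(G,x,v)$ be real-valued, WL-invariant, and PL in $x$ for each $(G,v)$. Then $f=g(h_v)$ for a ReLU MLP $g$. If the affine pieces of $f$ have rational coefficients, $g$ can have rational weights.*

The construction assigns a role to each part of the architecture.

1. **Homogeneity removes the need for a margin.** ReLU performs Boolean logic equally well at scale $1$ and at scale $\varepsilon$.
2. **Sums count labels.** Neighbors hold nearly equal scales, so rounding their sum gives an exact count.
3. **Depth makes up for non-injective aggregation.** Each stage exposes variation that earlier averages concealed.
4. **Width handles borderline masks.** Several seeds run side by side, and a majority of them are good for every input.

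**Relation to previous analyses.** Appendix A gives further background. The closest results differ from ours in three respects.

- **Features: discrete vs. real.** ReLU simulations of WL use finitely described labels (Morris et al., 2019; Aamand et al., 2022; Rosenbluth and Grohe, 2025). Our size and depth are independent of the precision of the features.
- **Aggregation: sorting vs. summation.** Sverdlov et al. (2025) obtain bi-Lipschitz GNNs by giving the aggregator access to individual messages. Our nodes see only a sum.
- **Obstruction: one layer vs. the whole network.** The impossibility results of Amir et al. (2023) and Reshef and Dym (2025) concern one pooling step. Theorem 3.2 shows that deep message passing escapes them.

## 4 Necessity of Depth and Connectivity

**Depth is necessary.** On discrete features, one round suffices to simulate one WL step. On real features, no number of rounds independent of $N$ suffices, even at degree two.

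**Theorem 4.1.** *For every sum-GNN with $\ell\ge1$ rounds and arbitrary real weights, there are two feature assignments on the path with $2\ell+1$ nodes that give the center the same output but different values of $\mathrm{wl}^1$. Hence, for $N\ge3$, Theorem 3.2(a) requires at least $N/2$ rounds.*

**Connectivity is necessary.** On two isolated nodes, $h_G=F(x_1)+F(x_2)$ for a PL map $F$. This is not injective on multisets (Amir et al., 2023), so Theorem 3.2(b) cannot cover all graphs. Attaching a marked virtual node makes any graph connected and restores the conclusion.

## 5 Exploring Exact Max Aggregation

On bounded features, sum-GNNs approximate max aggregation to any accuracy (Rosenbluth et al., 2023). Corollary 3.3(b) shows that, for bounded $N$, they compute $\max_{u\sim v}x_u$ exactly with rational weights. The corollary gives no polynomial bound on the final MLP, and the next result shows that no other construction can provide one.

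**Theorem 5.1.** *Let $d=1$. A sum-GNN with rational weights that computes $\max_{u\sim v}x_u$ exactly on all connected cubic graphs with at most $N$ nodes has **size $2^{\Omega(N)}$**. If no weight has a denominator divisible by $3$, a sum-GNN cannot compute this maximum even on the triangle.*

Near a generic constant input on a regular graph, a node learns about other nodes only through the graph Laplacian. Recovering one neighbor's value requires inverting that Laplacian. We exhibit exponentially many primes by which the network must therefore be able to divide.

**Receiver-dependent messages.** If messages may depend on the receiver, three rounds of constant size suffice on cubic graphs:
$$t_1=\tfrac13\sum_{u\sim v}x_u,\qquad t_2=t_1+\tfrac12\sum_{u\sim v}(x_u-t_1)_+,\qquad t_3=t_2+\sum_{u\sim v}(x_u-t_2)_+.$$
At most two values exceed $t_1$, so $t_2$ lies between the mean of the top two values and the maximum. Hence $t_3$ is the maximum. For exact computation, Theorem 5.1 thus gives an exponential separation at bounded degree between the two message types compared by Grohe and Rosenbluth (2024).

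## 6 Conclusion

Sum aggregation and ReLU suffice to match WL on real features, stably and with polynomial size. The mechanism is repeated selection and masking, with each mask kept at its own scale. Exact max aggregation is exponentially more expensive than separation.

These results concern expressivity in exact arithmetic. They do not address training or give practical distortion constants. They also use separate weights for a node and its neighbor sum, as in (1), and do not cover the tied update of Xu et al. The optimal number of rounds remains open between $N/2$ and $O(N^2\log N)$.

## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
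- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- G. Averkov, C. Hojny, M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. ICLR, 2025.
- P. Barceló et al. The logical expressiveness of graph neural networks. ICLR, 2020.
- N. Biggs. Chip-firing and the critical group of a graph. J. Algebraic Combin., 1999.
- S. H. Chan, A. Kontorovich, I. Pak. Spanning trees and continued fractions. Preprint, 2024.
- C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.
- G. Corso et al. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.
- Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.
- M. Grohe, E. Rosenbluth. Are targeted messages more effective? LICS, 2024.
- C. Haase, C. Hertrich, G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. ICLR, 2023.
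- A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser, 1994.
- E. McShane. Extension of range of functions. Bull. AMS, 1934.
- C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
- C. Morris et al. Future directions in the theory of graph machine learning. ICML, 2024.
- A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. SIAM J. Control Optim., 2017.
- I. Reshef, N. Dym. On the (non) injectivity of piecewise linear Janossy pooling. arXiv:2505.20150, 2025.
- E. Rosenbluth, M. Grohe. Repetition makes perfect: recurrent graph neural networks match message passing limit. Preprint, 2025.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. IJCAI, 2023.
- Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. LoG, 2025. arXiv:2410.09118.
- Y. Wang, Y. Wu, Z. Wei, S. Jegelka, Y. Wang. A theoretical understanding of self-correction through in-context alignment. NeurIPS, 2024.
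- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

# Appendix

## A Additional Related Work

**Continuous features.** Corso et al. (2020) bound the number of continuous aggregators needed to distinguish real multisets. Davidson and Dym (2025) study separation with random weights and find that the Hölder exponents of standard GNNs deteriorate with depth. Theorem 4.1 applies the affine-region idea of that work and of Amir et al. to a linear ramp.

**Tools for the construction.** Simulating counting logic with a GNN is standard (Barceló et al., 2020), as is studying anonymous networks through their quotients (Angluin, 1980). Our averaging matrix is a variant of accelerated Metropolis consensus (Olshevsky, 2017). The choice of seeds follows Adleman (1978). The vertex argument in Corollary 3.3 is due to Sverdlov et al. (2025), and the extension formula is McShane's (1934).

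**Arithmetic lower bounds.** Haase et al. (2023) and Averkov et al. (2025) use divisibility to bound the depth of ordinary ReLU networks. Our obstruction is the critical group of a graph (Biggs, 1999), and it applies at every depth. The ladder construction uses the link between electrical networks and continued fractions, which Chan et al. (2024) exploit to study spanning tree counts.

## B Proofs

### B.1 Proof of Proposition 3.1

Let $\mu$ be the largest entry of $y$. The columns sum to zero, so $\mu>0$ and $\mu\le\|y\|_\infty\le N\mu$. By (2), $s_v$ is a convex combination of the $\rho_u$ with all weights at least $1/(2N)$. Thus $\mu/(2N)\le s_v\le\mu$, which gives (3).

Also by (2), each $s_v$ is within a factor $1\pm\frac1{10N}$ of the mean of $\rho$. Hence
$$s_u/s_v\le1+\frac2{10N-1}\le1+\frac1{4N}.$$
The claims about $b$ follow from $0\le\theta s_v<\mu$.

If $b_{vk}=0$, the left side of (4) vanishes. If $b_{vk}=1$, the hypothesis gives $y_{vk}-\theta s_v\ge s_v/m$, so the left side equals $s_v$. ∎

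### B.2 Proof of Theorem 3.2

Node outputs and WL values depend only on the component of the node, so we assume that all graphs are connected.

A coloring is *equitable* if the number $B_{ab}$ of neighbors of color $b$ is the same for all nodes of color $a$. For $0\le j\le J$, let $q^j$ be the equitable refinement of $c^j$ constructed in Lemma B.3. Let the table $T^j$ list its numbers $B_{ab}$ and the values of $c^0,\dots,c^j$ on each of its classes. For each class $C$ of $c^j$, define the *record*
$$r^j_C=W(\mathbf 1_C\odot y^j).$$

The *transcript* at $v$ consists of the number $1$ and one block for each $j=0,\dots,N-1$. For $j>J$ the block is zero. For $j\le J$ it contains:

- the scale $s^j_v$;
- the rows $r^j_C(v)$, indexed by color;
- the bits of $T^j$ and $q^j(v)$, held at scale $s^j$.

The proof has three parts.

- Lemma B.3 builds, for each seed, a network that outputs the transcript whenever the seed is good.
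- Lemma B.4 shows that equal transcripts, or equal sums of transcripts, imply WL-equivalence.
- Lemma B.5 finds polynomially many seeds of which a strict majority are good for each input.

Run the networks for these seeds in parallel and concatenate their outputs. Any two inputs share a good seed, so equal outputs imply WL-equivalence. The converse holds for every sum-GNN. ∎

**Lemma B.1 (Construction of arithmetic at a scale).** *For bits held at a scale $s$, a sum-GNN with dyadic weights and no biases can perform the following operations:*

*(i) evaluate Boolean gates;*

*(ii) count, in one round, the neighbors at which a given bit is $1$;*

*(iii) multiply a real number $z$ by a bit, provided $|z|\le Ks_v$ for a known integer $K$.*

*Proof.* Write $s=s_v$. For stored bits $\beta=bs$ and $\beta'=b's$, negation is $s-\beta$ and conjunction is $(\beta+\beta'-s)_+$.

If $k$ neighbors hold a $1$, their sum $\sigma$ satisfies $|\sigma/s-k|\le1/4$. Therefore, for $i=1,\dots,N$,
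$$\min\{s,\ 2(\sigma-(i-\tfrac34)s)_+\}=\mathbb 1[k\ge i]\,s.$$
Here $\min(a,b)=a-(a-b)_+$ is a ReLU operation. Finally,
$$bz=(z+K\beta-Ks)_+-(-z+K\beta-Ks)_+.\qquad\blacksquare$$

We use four consequences, each of polynomial size. A node can evaluate a polynomial-size Boolean circuit. It can add binary numbers held by its neighbors, by counting each digit. It can learn the OR of a bit over the whole graph in $N$ rounds, which we call *flooding*. It can multiply a number $z$ as in (iii) by a dyadic number held in binary, digit by digit.

**Lemma B.2 (Construction of the soft average).** *For an edge $uv$, let $w_{uv}$ be the largest power of two not exceeding $1/(2\max(\deg u,\deg v))$. Put $(Lz)_v=\sum_{u\sim v}w_{uv}(z_v-z_u)$. There is a polynomial $P$ of degree $O(N\log N)$, depending only on $N$, such that $W=P(L)$ satisfies (2).*

*Given a scale $s$, a bias-free sum-GNN with dyadic weights, polynomial size and $O(N\log N)$ rounds computes $Wz$ whenever $\|z\|_\infty\le4N^2\min_vs_v$. Given the bits $\mathbf 1_C$ at scale $s$, it also computes the exact binary expansion of $(W\mathbf 1_C)_v$ at each node $v$.*

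*Proof.* The matrix $L$ is positive semidefinite and has absolute row sums at most $1$. Its spectrum therefore lies in $[0,1]$.

Let $f\perp\mathbf 1$ be a unit vector. Two of its entries differ by at least $n^{-1/2}$. Join their nodes by a shortest path. Any node is adjacent to at most three nodes of this path, so the degrees along it sum to at most $3n$. Since $1/w_{uv}\le4(\deg u+\deg v)$, the sum of $1/w_{uv}$ along the path is at most $24n$. Cauchy–Schwarz gives $1/n\le24n\,f^\top Lf$. Thus the spectrum of $L$ on $\mathbf 1^\perp$ lies in $[\gamma,1]$, where $\gamma=1/(24N^2)$.

Rescale the Chebyshev polynomial of degree $\tau$ to $[\gamma,1]$ and normalize it to equal $1$ at $0$. Its absolute value on $[\gamma,1]$ is at most $2e^{-2\tau\sqrt\gamma}$, and its coefficients are $2^{O(\tau)}$. Choose $\tau=O(N\log N)$ so that the bound is at most $1/(20N^2)$. Round each nonconstant coefficient to a dyadic number within $1/(20N^2\tau)$. The resulting $P$ has $P(0)=1$ and $|P|\le1/(10N^2)$ on $[\gamma,1]$. Hence $\|W-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\le1/(10N^2)$, which proves (2).

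To apply $L$, each node first counts its degree and the number $n_{vk}$ of its neighbors of each degree $k$. Node $u$ sends $\mathbb 1[\deg u=k]z_u$ in channel $k$. Node $v$ subtracts the received sum from $n_{vk}z_v$, multiplies by the appropriate weight, and sums over $k$.

Since $\|L^iz\|_\infty\le\|z\|_\infty$, Lemma B.1(iii) applies throughout. A fixed linear combination of the $L^iz$ gives $Wz$. For $z=\mathbf 1_C$, all intermediate values are dyadic with polynomially many digits, so the same computation can be done in binary. ∎

**Lemma B.3 (Construction of the transcript).** *For each seed, a sum-GNN with dyadic weights, polynomial size and $O(N^2\log N)$ rounds outputs the transcript on every input for which the seed is good.*

*Proof.* Suppose the nodes hold $y^j$, $s^j$, and the colors $c^0,\dots,c^j$ at scale $s^j$, with $\|y^j\|_\infty\le2N^2\min_vs^j_v$. This holds for $j=0$, where a bias supplies $s^0=\mathbf 1$.

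Lemmas B.1 and B.2 compute the records and the numbers $W\mathbf 1_C$ for all colors in parallel. They then give
$$y^{j+1}=\sum_C\mathbf 1_C\odot\big((W\mathbf 1_C)\odot y^j-r^j_C\big).\tag{7}$$
By (5), $\|y^{j+1}\|_\infty\le2\|y^j\|_\infty\le4N^2\min_vs^j_v$. We can therefore compute $s^{j+1}=W\rho$, with $\rho_v=\max_k(y^{j+1}_{vk})_+$, while still using the scale $s^j$. Since $s^{j+1}_v\le4N^2s^j_v$, Lemma B.1(iii) transfers all color bits to $s^{j+1}$.

If $y^{j+1}\ne0$, then (4) computes the selection bits, because the seed is good. Flood, for all $(a,k,b)$, whether some node of color $a$ has $b_{vk}=b$. Every node now knows the pair chosen in Step 3 and updates its color. Inequality (3) restores the induction hypothesis.

If $y^{j+1}=0$, then $s^{j+1}$ and the transferred bits are zero. Later blocks use only these quantities and have no biases, so they are zero, as required.

Each stage takes $O(N\log N)$ rounds. It remains to compute $q^j$ and $T^j$. We do this for all $j$ in parallel, each at its own scale, starting from $c^j$ and repeating the following $N$ times.

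1. Count the neighbors of each color.
2. Flood, for all $(a,b,k)$, whether some node of color $a$ has exactly $k$ neighbors of color $b$.
3. If some pair $(a,b)$ occurs with two values of $k$, take the first such pair. Give the first unused color to the nodes of color $a$ with the largest count.

At most $N-1$ splits occur. The last flood therefore describes an equitable coloring and supplies its numbers $B_{ab}$. One more flood supplies the earlier colors of each class. This takes $O(N^2)$ rounds. ∎

**Lemma B.4 (Decoding the transcript).** *Nodes with equal transcripts are WL-equivalent. Connected graphs with equal sums of transcripts are WL-equivalent.*

*Proof.* In both cases $J$ is the last index with a nonzero scale entry. Dividing by that entry recovers $T^J$. In the node case it also recovers $q^J(v)$.

Let $\mathcal U\subseteq\mathbb R^n$ be the space of vectors constant on the classes of $q^J$. Degrees are constant on these classes, so equitability implies that $L$ and $W=P(L)$ preserve $\mathcal U$. The space $\mathcal U$ is closed under $\odot$ and contains $\mathbf 1_C$ for every class of every $c^j$. By the formula in (7), each $\Delta_j$ also preserves $\mathcal U$. In the basis of class indicators, the matrices of all these operators are determined by $T^J$.

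By (2) and (5), $\Delta_j$ is the Laplacian of a disjoint union of positively weighted cliques. It is symmetric, and its kernel consists of the vectors constant on the classes of $c^j$. This kernel lies in $\mathcal U$. Hence $\Delta_j$ preserves $\mathcal U^\perp$ and is injective there, so
$$\Delta_jy\in\mathcal U\ \Longrightarrow\ y\in\mathcal U.$$
Starting from (6), downward induction shows that every column of $y^J,\dots,y^0$ lies in $\mathcal U$.

*Nodes.* Consider the linear map on $\mathcal U$ given by
$$y\ \longmapsto\ \Big(\Delta_jy,\ \big((W(\mathbf 1_C\odot y))_v\big)_C\Big),\tag{8}$$
where $C$ ranges over the classes of $c^j$. A vector in its kernel has the form $\sum_C\alpha_C\mathbf 1_C$ with $\alpha_C(W\mathbf 1_C)_v=0$ for all $C$. Since $W$ has positive entries, the map is injective. Its matrix is determined by $T^J$ and $q^J(v)$.

From (6) and the records we therefore recover the class values of $y^J$, then of $y^{J-1}$, and finally of $y^0=x$. By induction on $t$, these values and the numbers $B_{ab}$ determine $\mathrm{wl}^t$ on every class, including the class of $v$.

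*Graphs.* The constant coordinate sums to $n$. The class sizes of $q^J$ satisfy $n_aB_{ab}=n_bB_{ba}$, so connectivity and $\sum_an_a=n$ determine them. Since $\mathbf 1^\top W=\mathbf 1^\top$, the summed records are $\sum_{u\in C}y^j_u$.

Replace the second component of (8) with these class sums. The map remains injective and its matrix is known. We again recover the features of every class. Together with the class sizes, they determine the multiset of $\mathrm{wl}^t$ values for every $t$. ∎

**Lemma B.5 (Choice of seeds).** *There is a list of $\mathrm{poly}(N,d)$ seeds such that, for every connected $G$ with at most $N$ nodes and every $x$, more than half are good.*

*Proof.* Fix $(G,x)$ and draw a uniform seed. The ratios $y^j_{vk}/s^j_v$ depend only on $\theta_1,\dots,\theta_{j-1}$. Each ratio rules out at most one of the $m$ values of $\theta_j$. The seed is therefore bad with probability at most $N\cdot Nd/m\le1/4$.

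Next we bound the number of different sets of good seeds. Fix $G$. Each stage recolors a subset of the nodes, so there are at most $2^{N^2}$ coloring histories of any given length. For a fixed history $c^0,\dots,c^{j-1}$, the matrix $y^j$ is linear in $x$. The vector $s^j$ is also linear once we specify, at every node, which of $0,y^j_{v1},\dots,y^j_{vd}$ is largest. There are at most $(d+1)^N$ such specifications.

Over all histories and specifications, collect the linear forms
$$y^j_{vk},\qquad y^j_{vk}-y^j_{vk'},\qquad y^j_{vk}-\tfrac im s^j_v\quad(0\le i\le m).$$
Their number is $H\le2^{\mathrm{poly}(N,d)}$. By induction on $j$, their signs determine the colorings and the stopping time for every seed, and whether that seed is good.

A family of $H$ linear forms in at most $Nd$ variables has at most $(2H+1)^{Nd}$ sign patterns. There are at most $N2^{N^2}$ graphs. Thus only $2^{\mathrm{poly}(N,d)}$ sets of good seeds occur.

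Draw $M$ independent seeds. For each of these sets, Hoeffding's inequality bounds the probability that it contains at most half of the seeds by $e^{-M/8}$. A union bound succeeds for some $M=\mathrm{poly}(N,d)$. ∎

### B.3 Proof of Corollary 3.3

Let $F_1,F_2\ge0$ be PL functions on a cube, and suppose that $F_2=0$ implies $F_1=0$. Triangulate the cube so that both are affine on each simplex. Some $K$ satisfies $F_1\le KF_2$ at the finitely many vertices, and the inequality extends to the whole cube by convex combination.

(a) For each pair of graphs, with roots in the node case, apply this fact in both directions to $D$ and $\|h-h'\|_1$. Their zero sets agree by Theorem 3.2, and there are finitely many pairs.

(b) The same fact gives an integer $K$ with $|f-f'|\le K\|h-h'\|_1$ for all pairs of inputs. Define
$$g(z)=\min_{G,x,v}\big\{f(G,x,v)+K\|z-h_v(G,x)\|_1\big\}.$$
Then $g(h_v)=f$. Divide the inputs into finitely many polytopes on which $f$ and $h_v$ are affine. On each polytope, the minimum is the value of a linear program. By duality it is a maximum of finitely many affine functions of $z$, with rational coefficients if the data are rational. Hence $g$ is a finite minimum of finite maxima of affine functions, which a ReLU MLP computes. ∎

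### B.4 Proof of Theorem 4.1

Fix all feature coordinates but one, so that we may take $d=1$. Define PL functions of one variable by
$$F_0=\phi_0,\qquad F_t(\xi)=\phi_t\big(F_{t-1}(\xi),\,2F_{t-1}(\xi)\big).$$
Choose an open interval $I\subset[0,1]$ on which $F_0,\dots,F_\ell$ are all affine, and a point $\xi\in I$. Number the nodes $-\ell,\dots,\ell$ and set $x_i=\xi+\varepsilon i$, with $\varepsilon\ge0$ small enough that every $x_i$ lies in $I$.

We claim that $h^t_i=F_t(x_i)$ whenever $|i|\le\ell-t$. This holds for $t=0$. The inductive step follows from
$$F_{t-1}(x_{i-1})+F_{t-1}(x_{i+1})=2F_{t-1}(x_i).$$
The center therefore outputs $F_\ell(\xi)$ for all small $\varepsilon$, while its neighbor multiset $\{\!\{\xi-\varepsilon,\xi+\varepsilon\}\!\}$ varies with $\varepsilon$. If $\ell<N/2$, this path has at most $N$ nodes. A network with no rounds is a special case of one with one round. ∎

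### B.5 Proof of Theorem 5.1

For a prime $p$, call an integer function $f$ on the nodes *harmonic modulo $p$* if
$$\sum_{u\sim v}\big(f(v)-f(u)\big)\equiv0\pmod p\quad\text{for every }v.$$
Lemma B.6 shows that a nonconstant function of this kind forces $p$ into a denominator of the network. Lemma B.7 supplies one on a cubic graph with $O(\log p)$ nodes.

Hence, for some constant $c>0$, every prime $p\le2^{cN}$ divides the product of the denominators. By Chebyshev's estimate $\sum_{p\le X}\log p=\Omega(X)$, this product has $2^{\Omega(N)}$ bits.

On the triangle, $f=(0,1,2)$ is harmonic modulo $3$, which proves the second claim. ∎

**Lemma B.6 (The denominator obstruction).** *Let $G$ be a connected regular graph with a harmonic function modulo $p$ that is nonconstant modulo $p$. Any sum-GNN with rational weights that computes the maximum over neighbors on $G$ has a weight whose denominator is divisible by $p$.*

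*Proof.* Call the function $f$, and choose an edge $uv$ with $f(u)\not\equiv f(v)$. Suppose all weights lie in the ring $\mathbb Z_{(p)}$ of fractions with denominators prime to $p$. Let $r$ be the degree and $A$ the adjacency matrix. Let $\Lambda$ be the $\mathbb Z_{(p)}$-span of the rows of $rI-A$.

On a constant input $\xi\mathbf 1$, each scalar quantity computed by the network has the same value $F(\xi)$ at all nodes, and $F$ is PL. Choose $\xi\in(0,1)$ so that every such $F$ is affine near $\xi$, and is either nonzero at $\xi$ or identically zero near $\xi$. This excludes only finitely many points.

In a neighborhood of $\xi\mathbf 1$, each preactivation with $F(\xi)\ne0$ keeps its sign at every node. Within this neighborhood, choose an open ball on which $x_u$ is the unique largest feature and each ReLU at each node acts as either the identity or zero.

We claim that, on this ball, each quantity has $F'(\xi)\in\mathbb Z_{(p)}$, and its gradient at any node $w$ lies in
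$$F'(\xi)\,e_w+\Lambda.$$
The claim holds for the input and is preserved by affine maps over $\mathbb Z_{(p)}$. Neighbor sums preserve it because $\sum_{w'\sim w}e_{w'}\in re_w+\Lambda$.

For a ReLU there are two cases. If its preactivation has $F(\xi)\ne0$, the ReLU is the identity at all nodes or zero at all nodes, and the claim is preserved. Otherwise $F$ vanishes near $\xi$. The incoming gradients then lie in $\Lambda$, and so do the outgoing ones, whichever nodes are active.

The output satisfies $F(\xi)=\xi$, and its gradient at $v$ is $e_u$. Hence $e_u-e_v\in\Lambda$. The inner product of $f$ with any element of $\Lambda$ lies in $p\mathbb Z_{(p)}$. This gives $f(u)\equiv f(v)\pmod p$, a contradiction. ∎

**Lemma B.7 (Construction of the hard graphs).** *For each prime $p$, some connected cubic graph with $O(\log p)$ nodes has a harmonic function modulo $p$ that is nonconstant modulo $p$.*

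*Proof.* Let $\Gamma=\mathrm{SL}_2(\mathbb F_p)$ and
$$U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
We use the following consequence of Selberg's theorem (Lubotzky, 1994, §4.4). There is an absolute constant $\kappa>0$ such that
$$|US\setminus S|+|RS\setminus S|\ge\kappa|S|\qquad\text{for all }S\subset\Gamma\text{ with }|S|\le|\Gamma|/2.$$
Moreover,
$$|RS\setminus S|=|URS\setminus US|\le|URS\setminus S|+|US\setminus S|.$$
It follows that $|S\cup US\cup URS|\ge(1+\kappa/3)|S|$ for such $S$. Products of $O(\log p)$ factors from $\{U,UR\}$ therefore cover more than half of $\Gamma$, and products of twice that length cover all of it.

Apply this to $(UR)^{-1}$. We obtain bits $b_1=1,b_2,\dots,b_k$, with $k=O(\log p)$, such that
$$(UR^{b_k})\cdots(UR^{b_1})\equiv I\pmod p.\tag{9}$$
Define integers by $g_1=1$, $\delta_1=0$ and
$$\delta_{i+1}=\delta_i+b_ig_i,\qquad g_{i+1}=g_i+\delta_{i+1}.$$
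Step $i$ multiplies $(g_i,\delta_i)^\top$ by $UR^{b_i}$, so (9) gives $\delta_{k+1}\equiv0\pmod p$.

Take two paths $u_1,\dots,u_k$ and $v_1,\dots,v_k$. Whenever $b_i=1$, add a node $z_i$ adjacent to $u_i$ and $v_i$. The graph is connected because $b_1=1$. Set
$$f(u_i)=g_i,\qquad f(v_i)=-g_i,\qquad f(z_i)=0.$$
The harmonic sum at $z_i$ is zero. At $u_i$ it is congruent to $\delta_i-\delta_{i+1}+b_ig_i=0$. This includes the endpoints, since $\delta_1\equiv\delta_{k+1}\equiv0$. The same holds at $v_i$ by symmetry. Also $f(u_1)-f(z_1)=1$, so $f$ is nonconstant modulo $p$.

All degrees are at most three. For each missing edge at a node $w$, take a new copy of $K_4$, subdivide one edge, and join the subdividing node to $w$. Extend $f$ to this copy by the constant $f(w)$. The resulting graph is connected and cubic, has $O(k)$ nodes, and $f$ remains harmonic modulo $p$. ∎
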